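# Bayesian Learning of Asset Pricing Functionals When Smoothness Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Lucas economy in which the investor holds a nonparametric prior on the pricing functional and the market price is her posterior mean, updated with a two-period delay. The state space is compact and the transition density is continuous and positive. We ask which priors lead to rational expectations.

A uniformly bounded prior does so, for every discount factor, if its support is convex and contains the equilibrium price, and if it gives superexponentially small mass to complex functions. Exponentially small mass, which suffices in the classical theory of posterior consistency, is not enough. For step-function priors in one dimension and a fixed error variance, a Poisson number of steps leads to rational expectations. With a geometric number of steps and a sufficiently large prior scale, the price stays far from equilibrium forever, with probability close to one. This happens for every positive discount factor, even if the likelihood is exactly right in equilibrium and the true price has prior probability 0.99. We obtain similar failures for Ornstein–Uhlenbeck priors with a short unknown length scale and, for a specially chosen prior, when the error variance is learned too.

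**JEL codes:** C11, C14, D83, G12.

**Keywords:** Rational Expectations, Bayesian Learning, Hierarchical Prior, Posterior Consistency, Excess Volatility.

## 1 Introduction

This paper studies a nonparametric posterior for the pricing functional when it is held by the investor who sets the price. The question comes from Simoni (2009), who estimates the price in the model of Lucas (1978) under a Gaussian process prior. She gives several reasons for a Bayesian treatment. One is that it resembles the learning by which agents reach rational expectations. Another is that Bayes' rule can select the tuning parameters of a nonparametric method. We ask whether these two ideas are compatible: does an investor who also learns how smooth the price is arrive at rational expectations?

The answer depends on the tail of her prior on roughness. Theorem 1 gives sufficient conditions for convergence for general bounded priors. Theorems 2 and 3 treat three hierarchical priors, two of them Gaussian, with a fixed error variance. Superexponential tails lead to rational expectations. Exponential tails can fail when the scale of the prior is large, in every economy of our class. An econometrician who has the same exponential-tailed prior and observes equilibrium prices is consistent, provided his likelihood is correct (Proposition 1). Theorem 4 shows that an independent prior on the error variance does not exclude the failure.

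The mechanism is simple. A wrong price makes payoffs more volatile than they would be in equilibrium. The investor attributes the extra volatility to roughness of the pricing functional. She concludes that past states say almost nothing about the current one, so she prices at her prior mean, and this reproduces the volatility. We call this outcome a *roughness trap*.

Convergence of learning to rational expectations was established for linear rules by Bray and Savin (1986) and Marcet and Sargent (1989), and for nonparametric recursive rules by Chen and White (1998). For misspecified Bayesians, Esponda and Pouzo (2016), Esponda, Pouzo and Yamamoto (2021) and Frick, Iijima and Ishii (2023) relate long-run behavior to the parameters that best fit the data which that behavior generates. In the roughness trap, the equilibrium price is the only parameter that best fits its own data, and learning still fails.

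The closest economic results are those of Evans, Honkapohja, Sargent and Williams (2013) and Cho and Kasa (2017). They average a constant-parameter model and a drifting-parameter model, and find that the volatility created by the second can confirm it. The idea of self-confirming volatility is theirs. It requires strong expectational feedback there. Here any positive feedback suffices, and every function in the prior is time-invariant.

On the statistical side, we build on Schwartz (1965), Barron, Schervish and Wasserman (1999) and Ghosal, Ghosh and Ramamoorthi (1999). Diaconis and Freedman (1998) and Coram and Lalley (2006) study hierarchical step-function priors and the role of very fine partitions. Under exogenous misspecification, Shalizi (2009) requires prior tails to decay at a sufficiently large exponential rate, and Grünwald and van Ommen (2017) show that the posterior can escape to ever larger models. In our setting the posterior creates the misspecification. To our knowledge, neither the convergence theorem nor the tail threshold was previously known for learning with feedback.

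Section 2 describes the economy and Section 3 the priors. Section 4 contains the asymptotic results, Section 5 treats an unknown variance, and Section 6 concludes. Proofs are in the Appendix.

## 2 Asset Pricing Model with Learning

### 2.1 Rational Expectations Price

We multiply prices and dividends by current marginal utility. The discount factor is then a constant $\beta\in(0,1)$. The dividend in these units is $b(Y_t)$.

**Assumption 1** *The state $\{Y_t\}_{t\ge0}$ is a Markov chain on $[0,1]^n$ with a continuous transition density satisfying $1/L\le f(z|y)\le L$. Moreover $\int b^2<\infty$.*

This assumption is maintained throughout. Let $\pi$ be the stationary density and $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$. We write $\|\cdot\|$ for the norm of $L^2_\pi$ and $\|\cdot\|_1$ for the Lebesgue $L^1$ norm. The operator
$$K\phi(y)=\beta\int\phi(z)f(z|y)\,dz$$
has norm $\beta$ on $L^2_\pi$. The rational expectations price is the unique solution of $p_*=K(b+p_*)$, and it is continuous. The equilibrium pricing errors
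$$\varepsilon_t=\beta(b+p_*)(Y_t)-p_*(Y_{t-1})$$
are martingale differences.

### 2.2 Learning Process

Let $P_t$ be the market price and $X_t=\beta(b(Y_t)+P_t)$ the discounted payoff. The investor uses the regression
$$X_t=p(Y_{t-1})+\text{error},\qquad \text{error}\sim N(0,\sigma^2).$$
This is equation (6) of Simoni (2009) in our units, with a Gaussian likelihood.

She has independent priors $\mu$ on $p$ and $\nu$ on $\sigma$. The first is carried by a set of bounded Borel functions that is separable in the sup norm. The second has finite negative moments of all orders. We say that $\sigma$ is *fixed* when $\nu$ is a point mass. Put
$$S_t(p)=\sum_{j=1}^t\big(X_j-p(Y_{j-1})\big)^2,\qquad \Phi_t(s)=\int\sigma^{-t}e^{-s/2\sigma^2}\nu(d\sigma).$$
The posterior and its mean are
$$\mu_t(dp)\propto\Phi_t(S_t(p))\,\mu(dp),\qquad \hat p_t=\int p\,\mu_t(dp).$$
The price equals the payoff she expects:
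$$P_t=\hat p_{t-2}(Y_t),$$
where $\hat p_{-1}=\hat p_0$ is the prior mean. One period of delay avoids simultaneity between prices and beliefs. The second is a technical restriction used in the proofs.

## 3 Prior Distributions

### 3.1 Bounded Priors

We call $\mu$ *bounded* if $\|p\|_\infty\le B$ almost surely for some constant $B$. Its support in $L^2_\pi$ is denoted by $\mathcal S$.

**Assumption 2** *For every $\eta>0$ and every $c>0$ there are sets $\mathcal P_t$ such that, for all large $t$, $\mu(\mathcal P_t^c)\le e^{-ct}$ and $\mathcal P_t$ is covered by $e^{\eta t}$ sup-norm balls of radius $\eta$.*

Classical consistency theorems ask for such sets for *some* $c>0$, which may depend on $\eta$. Feedback makes this difference matter.

### 3.2 Hierarchical Priors

Fix a continuous function $\psi$ whose level sets have measure zero, for example a nonconstant linear function, and a scale $R\ge1$. Draw an integer $k\ge1$ with probabilities $w_k$, infinitely many of which are positive, and set
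$$p=p_0+RG,\qquad p_0=R\psi .$$
Thus $R$ scales both the prior mean and the prior spread. Given $k$, the process $G$ is one of the following.

- **Ornstein–Uhlenbeck prior.** Here $n=1$, and $G$ is centered Gaussian with covariance $e^{-k|y-z|}$. This is the kernel of Simoni (2009, Appendix B) with an unknown length scale.
- **Gaussian step prior.** $G$ is constant on each of $k^n$ equal cubes, with independent $N(0,1)$ heights.
- **Uniform step prior.** The heights are instead uniform on $[-1,1]$.

**Assumption 3** *The parameter $\sigma$ is fixed. For the two Gaussian priors, $b$ is bounded. For the uniform step prior, $\|\psi\|_\infty\le(1-\beta)/(1+\beta)$, and $R$ is large enough that $\|p_*-p_0\|_\infty\le R$.*

The Gaussian priors have support $L^2_\pi$. The uniform step prior has support $\{p:|p-p_0|\le R\text{ a.e.}\}$. Each of these sets is convex and contains $p_*$.

## 4 Asymptotic Analysis

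### 4.1 Convergence to Rational Expectations

**Theorem 1** *Let $\mu$ be bounded and satisfy Assumption 2, let $p_*\in\mathcal S$, and let $\nu$ be supported away from zero. Suppose that either*

*(i) $\mathcal S$ is convex, or*

*(ii) $4\beta^2\kappa<1$, where $\kappa=\sup_{y,z}f(z|y)/\pi(z)$.*

*Then $\int\|p-p_*\|^2\mu_t(dp)\to0$ almost surely, and in particular $\|\hat p_t-p_*\|\to0$.*

For independent states, (ii) reads $\beta<1/2$. This constant, which also appears in the model-averaging literature cited above, cannot be increased. Take a prior on $\{p_*,p_*+1\}$ with $\sigma$ fixed, and let $a_t$ be the posterior probability of the second point. Its log odds have increments $\sigma^{-2}(\varepsilon_t+\beta a_{t-2}-1/2)$. If $\beta>1/2$ and the prior odds are high enough, the law of large numbers gives $a_t\to1$ with probability close to one.

**Theorem 2** *Take any of the three hierarchical priors, under Assumption 3. If $k^{-n}\log w_k\to-\infty$, then $\|\hat p_t-p_*\|\to0$ almost surely.*

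### 4.2 The Roughness Trap

For $\epsilon\in(0,1)$, we say that the price is *$\epsilon$-trapped* if $p_0\ne p_*$ and, with probability at least $1-\epsilon$,
$$\|\hat p_t-p_0\|\le\epsilon\,\|p_*-p_0\|\qquad\text{for all sufficiently large }t .$$

**Theorem 3** *Let Assumption 3 hold, and suppose that $w_k\ge e^{-ck^n}$ for some $c>0$ and all large $k$. Fix $\epsilon\in(0,1)$.*

*(i) Let $\mu^s$ be either step prior and fix $\alpha\in(0,1]$. For all sufficiently large $R$, the price is $\epsilon$-trapped under the prior $\alpha\mu^s+(1-\alpha)\delta_{p_*}$.*

*(ii) For all sufficiently large $R$ there is $k_0$ such that the price is $\epsilon$-trapped under the Ornstein–Uhlenbeck prior conditioned on $k\ge k_0$.*

The theorem holds for every $\beta\in(0,1)$ and every fixed $\sigma$. In (i) the initial pricing error is $\alpha\|p_0-p_*\|$. With $\alpha=0.01$, the investor starts almost certain of the truth, and learning multiplies her error by about one hundred.

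**Corollary 1** *Take either step prior, under Assumption 3, and suppose that $k^{-n}\log w_k$ has a limit in $[-\infty,0]$. Then $\hat p_t\to p_*$ almost surely for all sufficiently large $R$ if and only if this limit is $-\infty$.*

For $n=1$, Poisson weights satisfy the condition. Geometric, negative binomial and polynomial weights do not.

The trap is not a self-confirming equilibrium in the usual sense. If the price function were $p$, the best-fitting element of the support would be the projection of $K(b+p)$ onto $\mathcal S$. This map is a contraction whose only fixed point is $p_*$. In the trap the posterior does not concentrate near the best-fitting function. It moves to functions whose complexity grows at least in proportion to the sample size.

### 4.3 Comparison with the Econometrician

Consider an econometrician who uses the same priors and likelihood, but observes the equilibrium payoffs $\beta(b+p_*)(Y_t)$.

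**Proposition 1** *Take one of the three hierarchical priors under Assumption 3, with $w_k\le e^{-ck^n}$ for some $c>0$ and all large $k$, or take the prior of Theorem 4 below. Suppose that either*

*(a) given $\mathcal F_{t-1}$, $\varepsilon_t$ is $N(0,\sigma_*^2)$, with $\sigma_*>0$ in the support of $\nu$; or*

*(b) $\nu=\delta_{\sigma_*}$ and $\mathbb E(e^{u\varepsilon_t}|\mathcal F_{t-1})\le e^{u^2\sigma_*^2/2}$ for all real $u$.*

*Then his posterior mean converges to $p_*$ in $L^2_\pi$ almost surely.*

Condition (a) holds if the states are independent and uniform and $b(y)$ is the normal quantile of $y_1$. The likelihood is then exactly correct in equilibrium. Condition (b) holds for the same states with $b(y)=y_1$ and $\sigma_*^2$ equal to the true error variance. Theorem 3 covers the first example with the uniform step prior and the second with all three priors. In these economies, the failure under geometric weights is due to feedback alone.

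## 5 Learning the Variance Parameter

An investor who learns $\sigma$ can attribute excess volatility to noise. However, mispricing also changes the shape of the payoff distribution, and a rough price function may explain that shape better than any Gaussian error.

**Theorem 4** *Fix $\epsilon\in(0,1)$ and any prior $\nu$ as in Section 2.2, for example an inverse gamma law for $\sigma^2$. There is a bounded step-function prior, with mean $p_0$, convex support containing $p_*$, and weights $w_k\propto e^{-ck^n}1\{k\ge k_0\}$, under which the price is $\epsilon$-trapped.*

Here the mean, the law of the heights and the constants $c$ and $k_0$ are chosen for the purpose. If $\nu$ is supported away from zero, replacing the weights by superexponential ones restores convergence, by Theorem 1.

## 6 Conclusions

Posterior consistency for an observer does not imply that an investor with the same prior reaches rational expectations. For the priors studied here, superexponential tails on complexity guarantee that she does, and exponential tails do not.

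We have not obtained rates of convergence or the smallest scale $R$ at which the trap appears. Our results also leave open smoother Gaussian kernels, and the conjugate model of Simoni (2009, Section 6), in which the prior covariance is proportional to $\sigma^2$.

## 7 Appendix: Proofs

We use two Chernoff bounds for $m$ adapted indicators. If their conditional probabilities are at least $\theta$, their sum is below $m\theta/2$ with probability at most $e^{-m\theta/8}$. If the conditional probabilities are at most $\theta$, the sum is at least $\gamma m$ with probability at most $(e\theta/\gamma)^{\gamma m}$.

### 7.1 Proof of Theorem 1

Put $x_t=\hat p_t-p_*$, $\omega_j=f(\cdot|Y_j)/\pi$ and
$$g_t=\frac1t\sum_{j=0}^{t-2}\omega_jK(b+\hat p_j)=\frac1t\sum_{j=0}^{t-2}\omega_j\,(p_*+Kx_j).$$
Since $f$ is continuous and the $\hat p_j$ are uniformly bounded, all $g_t$ lie in a nonrandom set $\mathcal G$ of continuous functions that is compact in the sup norm. Also $\|g_{t+1}-g_t\|_\infty=O(1/t)$. The ergodic theorem and equicontinuity give
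$$\Big\|\sum_{j\le t}(\omega_j-1)\Big\|_\infty=o(t)\quad\text{a.s.}\tag{1}$$

*Step 1: a uniform law of large numbers.* Fix $\delta>0$ and $B'<\infty$. We claim that the following holds for all small $\eta$. Let $\mathcal P_t$ be nonrandom sets of functions bounded by $B'$, covered by $e^{\eta t}$ sup-norm balls of radius $\eta$. Then almost surely, for large $t$,
$$\sup_{p\in\mathcal P_t}\big|S_t(p)/t-\|p-g_t\|^2-c_t\big|\le\delta,\qquad c_t=\frac1t\sum_{j\le t}X_j^2-\|g_t\|^2.\tag{2}$$

Let $\xi_j(p)=p(Y_{j-1})^2-2p(Y_{j-1})X_j$. Because $\hat p_{j-2}$ is $\mathcal F_{j-2}$-measurable,
$$\mathbb E(\xi_j(p)|\mathcal F_{j-2})=\int\big(p^2-2p\,K(b+\hat p_{j-2})\big)\,\omega_{j-2}\,\pi .$$
By (1), the average of these terms is $\|p-g_t\|^2-\|g_t\|^2+o(1)$, uniformly in $p$. It remains to control the centered terms.

Replace $b$ in $X_j$ by $b1\{|b|\le D\}$, leaving $\hat p_{j-2}$ unchanged. By the ergodic theorem, for large $D$ this eventually changes the centered average by at most $\delta/4$, uniformly in $p$. The centered terms are now bounded, and those of each parity form a martingale difference sequence. By Azuma's inequality, their average exceeds $\delta/4$ in absolute value with probability at most $4e^{-c't}$, where $c'>0$ does not depend on $p$ or $\eta$. For $\eta<c'$, a union bound over the centers and the Borel–Cantelli lemma apply. Passing from centers to balls costs $O(\eta)$. This proves (2).

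*Step 2: concentration.* Let $d_t=\operatorname{dist}(g_t,\mathcal S)$. We show that
$$\int\|p-g_t\|^2\mu_t(dp)\le d_t^2+o(1)\quad\text{a.s.}\tag{3}$$
For a nonrandom $C_1$, eventually $S_t(p)\le C_1t$ for all $p$ bounded by $B$. There is $C_2$ such that $e^{-C_2t}\le\Phi_t(s)\le e^{C_2t}$ for $s\in[0,C_1t]$. Splitting the integral defining $\Phi_t$ at $\bar\sigma=e^{C_2+1}$ gives, on the same interval,
$$\Phi_t(s+\delta t)/\Phi_t(s)\le e^{-\delta t/2\bar\sigma^2}+e^{-t}.\tag{4}$$
Apply Assumption 2 with $\eta$ from Step 1 and $c=2C_2+1$. Then $\mu_t(\mathcal P_t^c)\le e^{-t}$ eventually.

By compactness of $\mathcal G$, there is $m>0$ such that
$$\mu\{p:\|p-g\|^2\le\operatorname{dist}(g,\mathcal S)^2+\delta\}\ge m\qquad\text{for all }g\in\mathcal G.$$
Put $s_t=t(d_t^2+c_t+2\delta)$. By (2), eventually $S_t\le s_t$ on a set of prior mass at least $m/2$. Every $p\in\mathcal P_t$ with $\|p-g_t\|^2>d_t^2+4\delta$ has $S_t(p)\ge s_t+\delta t$. If such a $p$ exists then $s_t\le C_1t$, so by (4) the posterior mass of these functions tends to zero. Since $\delta$ is arbitrary and $\mu$ is bounded, (3) follows.

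*Step 3: feedback.* Let $\bar x=\limsup\|x_t\|$, which is finite.

In case (i), let $q_t$ be the projection of $g_t$ onto $\mathcal S$. For $p\in\mathcal S$ we have $\|p-q_t\|^2\le\|p-g_t\|^2-d_t^2$, so (3) gives $\|\hat p_t-q_t\|\to0$. The projection is nonexpansive, hence $\|q_{t+1}-q_t\|=O(1/t)$ and $\|q_t-p_*\|\le\|g_t-p_*\|$. Summation by parts and (1) give
$$\frac1t\sum_{j\le t-2}(\omega_j-1)K(q_j-p_*)\to0 .$$
Thus $g_t-p_*=t^{-1}\sum_{j\le t-2}Kx_j+o(1)$ in $L^2_\pi$, and $\bar x\le\beta\bar x$.

In case (ii), (3) and $d_t\le\|g_t-p_*\|$ give $\|x_t\|\le2\|g_t-p_*\|+o(1)$. By the Cauchy–Schwarz inequality and (1),
$$\Big(\frac1t\sum_j\omega_jKx_j\Big)^2\le(1+o(1))\,\frac\kappa t\sum_j(Kx_j)^2 .$$
Hence $\bar x\le2\beta\sqrt\kappa\,\bar x$.

In both cases $\bar x=0$. Then $g_t\to p_*$, and (3) completes the proof. ∎

### 7.2 Bounds for the Hierarchical Priors

Write $\hat p_{t,k}$ for the posterior mean given $k$. For fixed $\sigma$, put $m_{t,k}=\int e^{-S_t(p)/2\sigma^2}\mu(dp|k)$. Define
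$$Z_j=X_j-p_0(Y_{j-1})=\beta b(Y_j)+V_j,\qquad V_j=\beta\hat p_{j-2}(Y_j)-p_0(Y_{j-1}).$$

**Lemma 1** *Under Assumption 3 there is $A\ge1$, independent of $R$ and $w$, such that $|V_j|\le AR$ and $\|\hat p_{t,k}-p_0\|_\infty\le AR$. For the Gaussian priors, also $|Z_j|\le AR$. For every $\Lambda\ge1$,*
$$\|\hat p_t-p_0\|_1\le AR\,\big(\mu_t\{k^n\le\Lambda t\}+2/\Lambda\big).\tag{5}$$

*Proof.* For uniform steps take $A=1$, since $\beta+(1+\beta)\|\psi\|_\infty\le1$.

For a Gaussian prior, $h=\hat p_{t,k}-p_0$ is the unique minimizer of
$$\sigma^{-2}\sum_{j\le t}(Z_j-h(Y_{j-1}))^2+\|h\|_k^2,\tag{6}$$
where $\|\cdot\|_k$ is the reproducing kernel norm. For steps, $R^2\|h\|_k^2$ is the sum of the squared heights. For the Ornstein–Uhlenbeck process, extended to the line, it is $(2k)^{-1}\int(h'^2+k^2h^2)$. Truncating $h$ at $\pm\max_j|Z_j|$ increases neither term of (6), so $\|h\|_\infty\le\max_{j\le t}|Z_j|$. Both $|V_j|$ and $|Z_j|$ are at most
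$$\|b\|_\infty+2R\|\psi\|_\infty+\beta\|\hat p_{j-2}-p_0\|_\infty .$$
The sup-norm bounds follow by induction, with $A=\max\{1,(\|b\|_\infty+2\|\psi\|_\infty)/(1-\beta)\}$.

For steps, $\hat p_{t,k}=p_0$ on unvisited cubes. For the Ornstein–Uhlenbeck prior, $h''=k^2h$ away from the observed states, so $|h(y)|\le AR\sum_{j<t}e^{-k|y-Y_j|}$. In all cases $\|\hat p_{t,k}-p_0\|_1\le2ARt/k^n$. Averaging over $k$ gives (5). ∎

### 7.3 Proof of Theorem 2

For every $\eta'>0$ and $c>0$, the indices with $k^n>\eta't$ eventually have prior mass at most $e^{-ct}$. Step functions with a given sup-norm bound and $k^n\le\eta't$ are covered by $t(C/\eta)^{\eta't}$ balls of radius $\eta$. For small $\eta'$, this is eventually below $e^{\eta t}/2$. So the uniform step prior satisfies Assumption 2, and Theorem 1(i) applies.

For the Gaussian priors, prices are bounded by Lemma 1, so Step 1 of Section 7.1 is available. Fix $\delta$, and take the corresponding $\eta\le1$ with $4\eta^2\le\delta$. For small $\eta'$, all possible values of $\hat p_{t,k}$ with $k^n\le\eta't$ are covered by $e^{\eta t}/2$ balls of radius $\eta$. For steps this was just shown. For the Ornstein–Uhlenbeck prior, comparing with $h=0$ in (6) gives $\int h'^2\le Ckt\le C\eta't^2$. The claim then follows because the class $\{|h|\le B,\ \int_0^1h'^2\le\rho^2\}$ has sup-norm $\eta$-entropy at most $C(\rho+B)/\eta$ (Birman and Solomjak, 1967).

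Let $\mathcal P_t$ consist of these functions, together with finitely many sup-norm balls of radius $\eta$ that are centered in $\mathcal G$ and cover it. Each such ball has prior mass at least some $m>0$. By (2), eventually
$$\sum_kw_km_{t,k}\ge m\,e^{-t(c_t+2\delta)/2\sigma^2}.$$
Since $c_t$ is bounded and $m_{t,k}\le1$, the posterior mass of $\{k^n>\eta't\}$ tends to zero.

Gaussian integration gives $m_{t,k}\le e^{-S_t(\hat p_{t,k})/2\sigma^2}$. Hence, by (2), every remaining index with $\|\hat p_{t,k}-g_t\|^2>4\delta$ has $m_{t,k}\le e^{-t(c_t+3\delta)/2\sigma^2}$. These indices also have vanishing posterior mass. Thus $\|\hat p_t-g_t\|\to0$, and Step 3 of Section 7.1 applies with $q_t=g_t$. ∎

### 7.4 Proof of Theorem 3(i)

Call a function $p$ *$d$-dispersed* if $\operatorname{Leb}\{|p-v|\le d\}\le3/4$ for every real $v$. Choose $d_0$ with $\operatorname{Leb}\{|b|>d_0/2\}\le1/8$. If $d\ge d_0$ and $\hat p_{j-2}$ is $d$-dispersed, then for every $\mathcal F_{j-1}$-measurable $v$,
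$$\mathbb P\big(|X_j-v|\ge\beta d/2\,\big|\,\mathcal F_{j-1}\big)\ge1/(8L).\tag{7}$$

Given $k$, call $j$ a *repeat* if $Y_{j-1}$ falls in a cube that contains an earlier state. Let $W_{t,k}$ be the minimum of $S_t(p_0+h)$ over step functions $h$ of level $k$. The next lemma shows that coarse partitions fit badly when prices are dispersed.

**Lemma 2** *There is $c_1=c_1(\beta,L)>0$ with the following property. For $\Lambda\ge1$ and $\epsilon>0$ there is $t_0=t_0(\Lambda,\epsilon,L)$ such that, for every prior and every $d\ge d_0$, with probability at least $1-\epsilon$,*
$$W_{t,k}\ge c_1d^2t/\Lambda$$
*whenever $t\ge t_0$, $k^n\le\Lambda t$, and $\hat p_{-1},\dots,\hat p_{t-2}$ are $d$-dispersed.*

*Proof.* Fix $t\ge3$ and $k$ with $k^n\le\Lambda t$. For $t/2<j\le t$, let $I_j=1$ if $j$ is a repeat or if $Y_0,\dots,Y_{j-2}$ occupy fewer than $t/4$ cubes. Then $\mathbb P(I_j=1|\mathcal F_{j-2})\ge1/(4L\Lambda)$. If the second alternative ever occurs, there are already at least $t/16$ repeats. Hence, except with probability $e^{-t/(64L\Lambda)}$, there are at least $m=\lceil t/(16L\Lambda)\rceil$ repeats up to $t$.

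For a repeat $j$, let $j^-$ be the preceding index whose regressor lies in the same cube. Each index belongs to at most two such pairs, so
$$W_{t,k}\ge\frac14\sum_{\text{repeats }j\le t}(Z_j-Z_{j^-})^2 .$$
Call a repeat successful if $|Z_j-Z_{j^-}|\ge\beta d/2$ or if $\hat p_{j-2}$ is not $d$-dispersed. Whether $j$ is a repeat, and the value $Z_{j^-}$, are known at time $j-1$. By (7), at least $m/(16L)$ of the first $m$ repeats are successful, except with probability $e^{-m/(64L)}$.

This gives the bound with $c_1=\beta^2/(4096L^2)$. The total failure probability is at most $\sum_{t\ge t_0}2\Lambda t\,e^{-t/(1024L^2\Lambda)}$, which is below $\epsilon$ for large $t_0$. ∎

We now prove the theorem for $\alpha=1$. It suffices to show, for every small $\epsilon$ and all large $R$, that with probability $1-O(\epsilon)$
$$\|\hat p_t-p_0\|_1\le\epsilon R\qquad\text{for all large }t.\tag{8}$$
Indeed, (8) implies $\|\hat p_t-p_0\|^2\le LA\epsilon R^2$, while $\|p_0-p_*\|\ge R\|\psi\|/2$ for large $R$. All constants below are chosen before $R$.

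*Step 1: dispersion.* Let $Q(\delta)=\sup_v\operatorname{Leb}\{|\psi-v|\le\delta\}$, which tends to zero with $\delta$. Choose $\delta_1$ with $Q(2\delta_1)\le1/2$, and assume $\epsilon\le\delta_1/4$. By Markov's inequality, the bound in (8) makes $\hat p_t$ $\delta_1R$-dispersed. Put $\Lambda=3A/\epsilon$ and take $t_0$ from Lemma 2.

Prices before $t_0$ are dispersed too. Choose $k_1$ with $t_0(2/k_1)^n\le1/4$, and let $t<t_0$. The points within sup-distance $1/k_1$ of $Y_0,\dots,Y_{t-1}$ have measure at most $1/4$. Elsewhere $\hat p_{t,k}=p_0$ for all $k\ge k_1$, so $\hat p_t-p_0$ takes at most $J=(k_1!)^n$ values there. Choose $\delta\le\delta_1$ with $JQ(\delta)\le1/2$. Then $\hat p_t$ is $\delta R$-dispersed for all $t<t_0$.

*Step 2: a fine partition fits well.* Fix $\gamma>0$ and put $k_t=\lceil(\Lambda't)^{1/n}\rceil$. At level $k_t$, each $j\le t$ is a repeat with conditional probability at most $L/\Lambda'$. Choose $\Lambda'\ge\Lambda$ so large that $\sum_{t\ge1}(eL/(\gamma\Lambda'))^{\gamma t}\le\epsilon$ and $w_{k_t}\ge e^{-c2^n\Lambda't}$ for all $t$. By the ergodic theorem, choose $C_3$ such that $\sum_{j\le t}b(Y_j)^2\le C_3t$ for all $t$, with probability at least $1-\epsilon$. With probability at least $1-2\epsilon$, this inequality holds and level $k_t$ has at most $\gamma t$ repeats, for every $t$.

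In each visited cube, restrict the height of $p-p_0$ to lie within $1$ of $V_i$, where $i$ is the first index in that cube. Since $|V_i|\le AR$, this restriction has prior probability at least $(c_2/R)^t$ given $k_t$, for a constant $c_2>0$. It implies
$$S_t(p)\le(3C_3+3+12A^2\gamma R^2)\,t.\tag{9}$$
Therefore, for all $t\ge1$,
$$w_{k_t}m_{t,k_t}\ge\exp\{-t(6A^2\gamma R^2/\sigma^2+\log R+C_4)\},\tag{10}$$
with $C_4$ independent of $R$.

*Step 3: induction.* Take $\gamma=c_1\delta^2/(24A^2\Lambda)$. Work on the events of Step 2 and of Lemma 2 with $d=\delta R$. Let $t\ge t_0$, and suppose all earlier price functions are $\delta R$-dispersed. Since $m_{t,k}\le e^{-W_{t,k}/2\sigma^2}$, Lemma 2 and (10) give
$$\mu_t\{k^n\le\Lambda t\}\le\exp\Big\{-t\Big(\frac{c_1\delta^2R^2}{4\Lambda\sigma^2}-\log R-C_4\Big)\Big\}\le\frac1\Lambda$$
for large $R$. By (5), $\|\hat p_t-p_0\|_1\le3AR/\Lambda=\epsilon R$. Thus $\hat p_t$ is again $\delta R$-dispersed, and (8) follows.

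*Step 4: prior mass on the truth.* Let $\alpha<1$ and write $\hat p_t=\alpha_t\hat p_t^s+(1-\alpha_t)p_*$, where $\hat p^s_t$ is the posterior mean within the step component. For large $R$ we have $\|p_*-p_0\|_\infty\le AR$, so Lemma 1 and Step 1 apply to $\hat p^s_t$. If $\alpha_t\ge\alpha$ and $\hat p_t^s$ is $\delta R$-dispersed, then $\hat p_t$ is $d$-dispersed with $d=\alpha\delta R/2$. We use this $d$ in Lemma 2.

By (7) and the Chernoff bound, with probability at least $1-\epsilon$ we have $S_t(p_*)\ge\beta^2d^2t/(64L)$ for all $t\ge t_0$, as long as earlier prices are $d$-dispersed. For $t<t_0$, use
$$S_t(p_*)\ge(X_1-p_*(Y_0))^2,\qquad X_1/R\to\alpha\beta\psi(Y_1)\ne0\quad\text{a.s. as }R\to\infty .$$
So, with probability at least $1-2\epsilon$, $S_t(p_*)\ge c_3R^2t$ for all $t\ge1$ as long as earlier prices are $d$-dispersed, where $c_3>0$ does not depend on $R$ or $\gamma$.

Take $\gamma=\min\{c_3,\ c_1\alpha^2\delta^2/(4\Lambda)\}/(24A^2)$. By (10), for large $R$ we get $1-\alpha_t\le\min\{1-\alpha,1/\Lambda\}$ for all such $t$. The induction of Step 3 now runs jointly for $\alpha_t$ and $\hat p_t^s$, and yields (8) with $2\epsilon$ in place of $\epsilon$. ∎

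### 7.5 Proof of Theorem 3(ii)

Keep $\delta_1$, $\epsilon$ and $\Lambda=3A/\epsilon$ from Section 7.4. Put $s=\sigma^2/R^2$, $\lambda=\log(1/s)$ and $z_j=Z_j/R$, and take $R$ so large that $\sqrt\lambda\ge\Lambda$ and $\delta_1R\ge d_0$. The constants $C$ and $c_i$ below do not depend on $R$.

Given $k$, the investor's predictive law for $z_j$ is $N(\bar z_j,v_j)$, with $\mathcal F_{j-1}$-measurable parameters. Up to a factor free of $k$,
$$m_{t,k}=\exp\Big(-\frac12\sum_{j\le t}\ell_j\Big),\qquad \ell_j=\log v_j+\frac{(z_j-\bar z_j)^2}{v_j}.$$
By Lemma 1, $|z_j|,|\bar z_j|\le A$. Also $s\le v_j\le2$. For $j\ge2$, let $\Delta_j$ be the distance from $Y_{j-1}$ to the nearest earlier state. Then
$$s+\tanh(k\Delta_j)\le v_j\le2s+2k\Delta_j.\tag{11}$$
The lower bound comes from conditioning on the whole path of $G$ at distance at least $\Delta_j$ from $Y_{j-1}$. The upper bound comes from predicting by the nearest observation.

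Put $\bar\ell_j=\mathbb E(\ell_j|\mathcal F_{j-2})$. There is $t_1=t_1(R)$, independent of the weights, such that with probability at least $1-\epsilon$ the following hold for all $t\ge t_1$:

(a) $\big|\sum_{j=1}^t\ell_j-\sum_{j=2}^t\bar\ell_j\big|\le t$ for all $k\le2t\sqrt\lambda$;

(b) the states $Y_i$ with $i\le t/2-2$ occupy at least $t/(8L)$ of the $t$ equal subintervals of $[0,1]$.

Statement (a) follows from Azuma's inequality for each parity and a union bound, since $|\ell_j|$ is bounded in terms of $s$ and $A$. Statement (b) follows from a Chernoff bound, since each of these states enters a new subinterval with conditional probability at least $1/(2L)$.

*A rough index.* Let $k_t=\lceil t\sqrt\lambda\rceil$. For $j\le t$ we have $\mathbb P(k_t\Delta_j\le u|\mathcal F_{j-2})\le2Lu/\sqrt\lambda$. Since $\tanh u\ge\min(u,1)/2$, (11) gives
$$\mathbb E(1/v_j|\mathcal F_{j-2})\le2+\frac{2L}{\sqrt\lambda}\int_0^1\frac{du}{s+u/2}\le C\sqrt\lambda .$$
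Thus $\sum_{j\le t}\ell_j\le Ct\sqrt\lambda$ at $k=k_t$.

*Smooth indices.* Let $k\le\Lambda t$, and suppose earlier price functions are $\delta_1R$-dispersed. By (7), $\mathbb E((z_j-\bar z_j)^2|\mathcal F_{j-1})\ge c_4>0$. Hence
$$\mathbb E(\ell_j|\mathcal F_{j-1})\ge\log v_j+c_4/v_j\ge c_4/(2v_j)-C .$$
For $j>t/2$ and $u\le1$, (b) gives $\mathbb P(t\Delta_j\le u|\mathcal F_{j-2})\ge u/(8L^2)$. By (11),
$$\mathbb E(1/v_j|\mathcal F_{j-2})\ge\frac1{8L^2}\int_0^1\frac{du}{2s+2\Lambda u}\ge\frac{\lambda}{16L^2\Lambda}.$$
Thus $\sum_{j\le t}\ell_j\ge t(c_5\lambda-C)$.

Choose $k_0>\Lambda t_1$ so large that $w_k\ge e^{-ck}$ for $k\ge k_0$. Conditioning on $k\ge k_0$ preserves this inequality. If $\Lambda t<k_0$, the event $\{k\le\Lambda t\}$ has no prior mass. Otherwise $t\ge t_1$ and $k_t\ge k_0$, so
$$\mu_t\{k\le\Lambda t\}\le\exp\{-t(c_5\lambda/2-C\sqrt\lambda)\}\le1/\Lambda$$
for large $R$. In either case (5) gives $\|\hat p_t-p_0\|_1\le\epsilon R$, so $\hat p_t$ is $\delta_1R$-dispersed. Induction proves (8). ∎

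### 7.6 Proof of Proposition 1

For the econometrician, the price in the payoff is $p_*$. The corresponding $g_t$ equals $p_*\,t^{-1}\sum_j\omega_j$, which tends to $p_*$ by (1). In Sections 7.1 and 7.3, superexponential tails and the lower bound on $\sigma$ were used only to show that $\{k^n>\eta't\}$ has vanishing posterior mass. We obtain this instead from Schwartz's argument.

Let $\mathcal L_t(p,\sigma)$ be the Gaussian likelihood ratio against $(p_*,\sigma_*)$. Under either hypothesis, $\mathbb E\mathcal L_t(p,\sigma)\le1$. By Markov's inequality and the Borel–Cantelli lemma, its prior integral over $\{k^n>\eta't\}$ is eventually at most $e^{-c\eta't/2}$.

Let $v$ be the stationary variance of $\varepsilon_t$. The ergodic theorem gives
$$\frac1t\log\mathcal L_t(p,\sigma)\to\log\frac{\sigma_*}\sigma+\frac v{2\sigma_*^2}-\frac{v+\|p-p_*\|^2}{2\sigma^2}.$$
The limit exceeds $-c\eta'/4$ on a set of positive prior mass. By Fubini's theorem and Fatou's lemma, the full prior integral of $\mathcal L_t$ eventually exceeds $e^{-c\eta't/4}$. The ratio of the two integrals tends to zero. ∎

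### 7.7 Proof of Theorem 4

Let $a=(1-\beta)/(1+\beta)$, and let $\psi=\pm a$ on the two halves of the cube. Take $p=R(\psi+G)$, where $G$ is a step function with independent heights. Each height is uniform on $[-1,1]$ with probability $1/2$, and equals each of the four points $\pm\beta a\pm a$ with probability $1/8$. The prior mean is $p_0=R\psi$. The support is $\{|p-p_0|\le R\}$, which contains $p_*$ for large $R$. As for uniform steps, $|V_j|\le R$ and (5) holds with $A=1$.

Take $C_3$ as in Section 7.4, then $R$ large, and put $\Lambda=R^{3/2}$ and $\gamma=R^{-2}$. Choose $\Lambda'\ge\Lambda$ with $\sum_t(eL/(\gamma\Lambda'))^{\gamma t}\le\epsilon$, and put $k_t=\lceil(\Lambda't)^{1/n}\rceil$ and $c=1/(2^n\Lambda')$. Take $t_0$ from Lemma 2, enlarged so that $t_0\ge\max\{24,\log(1/c)\}$. Finally choose $k_0$ with $k_0^n>\Lambda t_0$. We prove by induction that
$$\|\hat p_t-p_0\|_1\le3R^{-1/2}.\tag{12}$$
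For large $R$, (12) makes $\hat p_t$ $(aR/2)$-dispersed.

Call $j$ an outlier if $\hat p_{j-2}$ satisfies (12) but $|\hat p_{j-2}-p_0|(Y_j)>1$. This has conditional probability at most $3LR^{-1/2}$. For large $R$, with probability at least $1-\epsilon$, there are at most $t/8$ outliers up to $t$, for every $t$. We work on this event, on the event of Lemma 2, and on the events of Step 2 in Section 7.4.

If $\Lambda t<k_0^n$, then (12) follows directly from (5). Otherwise $t\ge t_0$ and $k_t\ge k_0$. Assume (12) at all earlier dates, and let $C$ denote constants independent of $R$. For $k^n\le\Lambda t$, Lemma 2 gives $W_{t,k}\ge c_1a^2R^{1/2}t/4$. Since $\Phi_t(s)\le(s/t)^{-t/2}$, these indices contribute at most $e^{Ct}R^{-t/4}$ to the normalizing constant of the posterior.

At level $k_t$, restrict the heights as in Step 2 of Section 7.4. If $i$ is not an outlier, then $V_i$ is within $1$ of an atom of the height of $p-p_0$, so the restriction in that cube has probability at least $1/8$. Otherwise it has probability at least $1/(4R)$. By (9), the restrictions imply $S_t(p)\le(3C_3+15)t$, and so $\Phi_t(S_t(p))\ge e^{-Ct}$. Also $w_{k_t}\ge ce^{-t}\ge e^{-2t}$. Hence level $k_t$ contributes at least $e^{-Ct}R^{-t/8}$.

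It follows that $\mu_t\{k^n\le\Lambda t\}\le R^{-t/16}\le1/\Lambda$ for large $R$, and (5) gives (12). The events used have joint probability at least $1-4\epsilon$, and (12) implies (8). ∎
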